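# The Least Variance of Word Counts in Higher Order Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the variance of a word count can be in a Markov chain on a finite alphabet whose transition probabilities are all at least $\epsilon$. For chains of order $m$, the least asymptotic variance is $\lambda^{m+o(m)}$. For variable length Markov chains (VLMCs) with $L$ contexts and arbitrary depth, it is $L^{-\beta+o(1)}$. The constants $\lambda$ and $\beta$ are explicit, and they are the same for every nontrivial statistic of fixed range. On two letters,
$$\lambda=\epsilon^{1/3}(1-\epsilon)^{2/3}+\epsilon^{2/3}(1-\epsilon)^{1/3},$$
which is Berlekamp's constant from coding with feedback. The bounds are uniform in the sample size $n$. They identify $\log n/\log(1/\lambda)$ as the critical order beyond which word counts can have bounded variance, and hence no normal limit under any scaling.

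## 1 Introduction

Let $(X_t)$ be a stationary sequence on an alphabet $\Sigma$ of size $d\ge2$. It is a Markov chain of order $m$ if the law of the next letter, given the past, depends only on the last $m$ letters. The consecutive $m$-tuples then form a first-order chain on $\Sigma^m$. The VLMCs of Rissanen (1983) and Bühlmann and Wyner (1999) reduce the number of parameters by reading only a suffix of the past, called the context.

Majumder, Martin and Lahiri (2026) study the central limit theorem for additive functionals when the order grows with the sample size. Their argument divides the centered sum by $\sigma\sqrt n$, where
$$\sigma^2=\frac{E_\alpha\big[(\text{centered sum over one excursion from }\alpha)^2\big]}{E_\alpha[\text{return time to }\alpha]}.$$
This ratio is the asymptotic variance, whichever state $\alpha\in\Sigma^m$ is used. It changes with the order, even for the number of occurrences of a single letter. Suppose that every letter has probability at least $\epsilon$ after every past, so that each step brings a fixed amount of fresh randomness. How much of that randomness can a longer memory cancel? That is, how small can $\sigma^2$ be?

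The classical lower bound for the variance of a Markov sum is due to Dobrushin (1956), and was improved by Sethuraman and Varadhan (2005) and Peligrad (2012). These bounds use the one-step contraction or maximal correlation coefficient. Both coefficients equal one for the chain of $m$-tuples when $m\ge2$, and the bounds then vanish. Ellipticity arguments, such as those of Dolgopyat and Sarig (2023), can be applied to blocks of $m$ letters, at a cost of the form $\epsilon^{Cm}$. They do not tell whether the variance really decays. Aldous and Shepp (1987) solve a related extremal problem for absorption times with a given number of states. Collet, Duarte and Galves (2005) treat chains of growing order that approximate one fixed regular process. Vanishing asymptotic variance is also studied under the name hyperuniformity; see Lachièze-Rey (2025). We know of no earlier determination of the optimal rate in terms of the order or the number of contexts.

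We find both rates by relating the problem to coding with feedback. To cancel its fluctuations, a chain must know its accumulated surplus of each word, and it can store this information only in its own noisy output. The number $\log(1/\lambda)$ is the zero-rate feedback exponent of a symmetric channel, which goes back to Berlekamp (1964). Lemma 2.2(i) below is a form of his converse. Lemma 2.5 uses the method of tilted likelihoods of Zigangirov (1970), D'yachkov (1975) and Nakiboğlu and Zheng (2009). We prove the versions we need. The additional difficulty here is that a Markov chain has no clock and no memory beyond its window, and must use the same letters to store the surplus and to correct it.

Section 2 states and proves the theorem. Section 3 gives its consequences for growing order, with binary examples. Section 4 lists what remains open.

## 2 Least Variance Theorem

Fix $0<\epsilon<1/d$ and put $q=1-(d-1)\epsilon$. Let $\Delta$ be the set of probability vectors on $\Sigma$ with all entries at least $\epsilon$. Its extreme points are the vectors $W_a$, $a\in\Sigma$, which give mass $q$ to $a$ and $\epsilon$ to every other letter.

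Words are written with the oldest letter first, and $X_i^j=X_i\cdots X_j$. A factor of a word is a contiguous subword. A context tree is specified by a finite suffix-closed set $I$ of words, its internal nodes. The context of a past is its shortest suffix outside $I$, and there are $(d-1)|I|+1$ contexts. Among stationary chains with transition vectors in $\Delta$, let $\mathcal M_m$ consist of those of order at most $m$, and $\mathcal V_L$ of the VLMCs with at most $L$ contexts.

For $g:\Sigma^r\to\mathbb R$, put
$$S_n=\sum_{t=1}^n g(X_{t-r+1}^t),\qquad \sigma^2(g)=\lim_{n\to\infty}\frac{\operatorname{Var}S_n}{n}.$$
Call $g$ *trivial* if $g(x_1^r)=\mu+\psi(x_2^r)-\psi(x_1^{r-1})$ for some constant $\mu$ and function $\psi$. In that case $\sigma^2(g)=0$ for every chain. The indicator of a word is never trivial, because its averages along periodic sequences are not all equal.

For $0\le s\le1$, define
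$$\Lambda(s)=\begin{cases}(\epsilon q^2)^{s/3}+(\epsilon^2q)^{s/3},& d=2,\\[2pt] 2(\epsilon q)^{s/2}+(d-2)\epsilon^s,& d\ge3.\end{cases}$$
This function decreases strictly from $\Lambda(0)=d$ to $\Lambda(1)<1$. Define $\lambda$, $s_*$ and $\beta$ by
$$\lambda=\Lambda(1),\qquad \Lambda(s_*)=1,\qquad \beta=\frac{1-s_*}{s_*}.$$
Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, $\epsilon$ and $r$, and in part (a) also on $g$.

**Theorem 2.1.** *Fix $r\ge1$. The following statements hold for all $m,L,n\ge C$.*

*(a) If $g:\Sigma^r\to\mathbb R$ is nontrivial, then*
$$\operatorname{Var}S_n\ge c\big(1+n\lambda^me^{-C\sqrt m}\big)\quad\text{for every chain in }\mathcal M_m,$$
$$\operatorname{Var}S_n\ge c\big(1+nL^{-\beta}e^{-C\sqrt{\log L}}\big)\quad\text{for every chain in }\mathcal V_L.$$

*(b) There are a chain in $\mathcal M_m$ and a chain in $\mathcal V_L$, not depending on $n$, such that for every $g:\Sigma^r\to[-1,1]$ we have, respectively,*
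$$\operatorname{Var}S_n\le C\big(1+n\lambda^me^{Cm/\log m}\big),\qquad \operatorname{Var}S_n\le C\big(1+nL^{-\beta+C/\log\log L}\big).$$
*In both chains every word of length $r$ has probability $d^{-r}$.*

*In particular, for every nontrivial $g$,*
$$\inf_{\mathcal M_m}\sigma^2(g)=\lambda^{m+o(m)},\qquad \inf_{\mathcal V_L}\sigma^2(g)=L^{-\beta+o(1)}.$$

Both parts use the following first-order representation; compare the finite-state closure of Martín, Seroussi and Weinberger (2004). Let $F$ be a finite factor-closed set of words containing $\Sigma^{<r}$, the set of words shorter than $r$. Put
$$Z_t=\text{the shortest suffix of }X_{-\infty}^t\text{ that is not in }F.\tag{1}$$
Every extension of a word outside $F$ is outside $F$. Hence $Z_{t+1}$ is a function of $(Z_t,X_{t+1})$. Also, $Z_t$ determines $X_{t-r+1}^t$. If $X$ is a VLMC whose internal nodes lie in $F$, then $(Z_t)$ is a first-order Markov chain.

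### 2.1 Proof of part (a)

A *source* is a law $P$ on $\Sigma^{\mathbb N}$ whose one-step conditional distributions lie in $\Delta$. Write $P(w)$ for the probability of the prefix $w$. Given three sources, let $P_{(1)}(w)\ge P_{(2)}(w)\ge P_{(3)}(w)$ be their values at $w$ in decreasing order.

**Lemma 2.2.** *For any three sources and all large $m$ and $L$, the following hold.*

*(i) There is a prefix-free set $\mathcal W$ of words with lengths in $[m,Cm]$ such that $\sum_{w\in\mathcal W}P_{(2)}(w)\ge\lambda^me^{-C\sqrt m}$.*

*(ii) Let $F$ consist of prefixes of at most $L$ given words. There is a prefix-free set $\mathcal W$ of words of length at most $C\log L$, disjoint from $F$, such that $\sum_{w\in\mathcal W}P_{(2)}(w)\ge L^{-\beta}e^{-C\sqrt{\log L}}$.*

**Proof:** Take $s=1$ for (i) and $s=s_*$ for (ii). Put $\omega=1/3$ if $d=2$, and $\omega=1/2$ otherwise. For two letters $a\ne a'$, consider the probability vector
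$$\rho=W_a^{s\omega}\,W_{a'}^{s(1-\omega)}/\Lambda(s).$$
Let $\mathcal E$ be its entropy, and let $D_1=D(\rho\|W_a)$ and $D_2=D(\rho\|W_{a'})$ be its relative entropies. Then $D_1>D_2$ if $d=2$, and $D_1=D_2$ otherwise. Averaging $\log\rho$ under $\rho$ gives
$$s\big(\omega D_1+(1-\omega)D_2\big)=(1-s)\mathcal E-\log\Lambda(s).\tag{2}$$

For all $p,p'\in\Delta$ there is a mixture $\rho'$ of permutations of $\rho$ such that
$$\operatorname{entropy}(\rho')\ge\mathcal E,\qquad D(\rho'\|p)\le D_1,\qquad D(\rho'\|p')\le D_2.\tag{3}$$
For distinct extreme points $p,p'$, permute $\rho$. For equal extreme points, permute it so that both relative entropies are $D_2$. The general case follows from concavity of entropy and joint convexity of relative entropy.

We generate a word $w=uv$ in two stages, under an auxiliary law $Q$. For a word $u$ and $t\ge0$, set
$$\begin{aligned}T&=|u|+t,& T^*&=m&&\text{in (i)},\\ T&=-\log Q(u)+t\mathcal E,& T^*&=\log L+C_1\sqrt{\log L}&&\text{in (ii)},\end{aligned}$$
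where $C_1$ is chosen below.

*First stage.* If $d\ge3$, take $u$ empty and choose $t$ so that $T=T^*$.

If $d=2$, draw each letter with probability proportional to $(p_1p_2p_3)^{s/3}$, where the $p_i$ are the current conditional distributions of the sources. The normalizing sum is concave in each $p_i$. At extreme points it equals $\Lambda(s)$ or $q^s+\epsilon^s\ge\Lambda(s)$, so it is always at least $\Lambda(s)$. Put
$$t=t(u)=\frac{\log\big(P_{(1)}(u)/P_{(2)}(u)\big)}{D_1-D_2},$$
and stop as soon as $T\ge T^*$. The quantity $T$ starts at zero, has bounded increments, and is at least $c|u|$.

In both cases the stage ends with $T^*\le T\le T^*+C$ and $|u|+t\le CT^*$. Using $P_{(3)}\le P_{(2)}$, we also have
$$Q(u)\Lambda(s)^{|u|}\le\big(P_{(1)}(u)^{\omega}P_{(2)}(u)^{1-\omega}\big)^s,\qquad P_{(1)}(u)e^{-tD_1}=P_{(2)}(u)e^{-tD_2}.$$
The two sides of the last equation are equal to their geometric mean with weights $\omega$ and $1-\omega$. By (2), for $i=1,2$,
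$$\frac{P_{(i)}(u)e^{-tD_i}}{Q(u)}\ge\Theta:=\big(Q(u)e^{-t\mathcal E}\big)^{(1-s)/s}\Lambda(s)^{(|u|+t)/s}.\tag{4}$$
Here $\Theta=\lambda^T$ in (i), and $\Theta=e^{-\beta T}$ in (ii).

*Second stage.* Number the sources according to their rank at $u$. Draw a word $v$ of $\lceil t\rceil$ further letters, applying (3) at each step to the conditional distributions of $P_1$ and $P_2$. Chebyshev's inequality for martingales with bounded increments shows that, with conditional probability at least $1/2$,
$$\log\frac{Q(v\mid u)}{P_i(v\mid u)}\le tD_i+C_2\sqrt{T^*}\quad(i=1,2),\qquad -\log Q(v\mid u)\ge t\mathcal E-C_2\sqrt{T^*}.$$
The constant $C_2$ does not depend on $C_1$. The words $uv$ satisfying these inequalities form a prefix-free set of $Q$-mass at least $1/2$. By (4), each satisfies
$$P_{(2)}(uv)\ge Q(uv)\,\Theta\,e^{-C_2\sqrt{T^*}}.$$
Summing proves (i).

For (ii), take $C_1=3C_2$. For large $L$, each of these words has $Q$-mass at most $e^{-T^*+C_2\sqrt{T^*}}\le1/(4L)$. A prefix-free set contains at most $L$ words of $F$. Removing them leaves mass at least $1/4$, which proves (ii). ∎

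We now prove part (a). For a chain in $\mathcal M_m$, take $F=\Sigma^{<m}$. For a chain in $\mathcal V_L$, let $F$ be the set of factors of words in $I\cup\Sigma^{<r}$. This union is suffix-closed, so $F$ consists of prefixes of at most $L+d^r$ words. Define $Z_t$ by (1).

Fix a letter $0$ and put $o=0^{r-1}$. For a word $v$ ending in $o$, let $\gamma(v)$ be the sum of $g$ over the $|v|$ windows of length $r$ in $ov$. There are two such words $v,v'$ of equal length with $\delta=|\gamma(v)-\gamma(v')|>0$. Otherwise $g-g(0^r)$ would sum to zero along every closed walk through $o$ in the de Bruijn graph on $\Sigma^{r-1}$. Its sums along walks from $o$ would then define a function $\psi$ showing that $g$ is trivial.

Put $u_1=ovv$, $u_2=ovv'$ and $u_3=ov'v'$, and let $k_0$ be their common length. After any given past, the three continuations $u_iw$ give sums of $g$ in arithmetic progression with spacing $\delta$.

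Fix $Z_0=z$, and let $P_i$ be the law of the letters that follow $u_i$. If $w\notin F$, the state after $u_iw$ does not depend on $i$, and neither does the subsequent law. Let $k=\lceil Cm\rceil$, respectively $k=\lceil C\log L\rceil$, bound the lengths in Lemma 2.2, with $L+d^r$ in place of $L$. Extending the words of $\mathcal W$ to length $k$ gives
$$\sum_{|w|=k,\ w\notin F}P_{(2)}(w)\ge\sum_{w\in\mathcal W}P_{(2)}(w).$$
Any real number is at distance at least $\delta/2$ from two terms of the progression. With $K=k_0+k$, it follows that
$$E\big[\operatorname{Var}(S_K\mid Z_0,Z_K)\,\big|\,Z_0=z\big]\ge\frac{\epsilon^{k_0}\delta^2}{4}\sum_{w\in\mathcal W}P_{(2)}(w).\tag{5}$$

Given $Z_0,Z_K,Z_{2K},\dots$, the sums over successive blocks are independent. Hence $\operatorname{Var}S_n$ is at least $c\lfloor n/K\rfloor$ times the lower bound in Lemma 2.2. Conditioning on $X_{-\infty}^{n-k_0}$ also gives $\operatorname{Var}S_n\ge\epsilon^{k_0}\delta^2/4$. Together these bounds prove (a), since the factor $1/K$ can be absorbed in the error term. ∎

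### 2.2 Proof of part (b)

We first build a process with a hidden counter, in which word counts have bounded variance. We then show that the counter can be read from recent letters, and pass to a Markov approximation. The next lemma controls this last step. It uses forward and backward martingales in the manner of Lyons and Zheng (1988), and needs no mixing estimate.

**Lemma 2.3.** *Let $(X_t,\phi_t)$ be stationary with $E\phi_0^2<\infty$. Suppose that the law of $X_1$ given $X_{-\infty}^0$ lies in $\Delta$, and that*
$$g(X_{t-r+1}^t)-\mu=\phi_t-\phi_{t-1}.$$
*Take $F$ and $Z_t$ as in (1). Let $\tilde X$ be the stationary VLMC with internal nodes $F$ and transition probabilities $P(X_1=a\mid Z_0=z)$. Its transition vectors lie in $\Delta$, and its sum $\tilde S_n$ satisfies*
$$\|\tilde S_n-n\mu\|_2\le2\|\phi_0\|_2+2\sqrt{n\,E\operatorname{Var}(\phi_0\mid Z_0)}.$$

**Proof:** The first claim follows from convexity of $\Delta$. The law of $Z_0$ is invariant for the chain $\tilde Z$, which has only one invariant law. Thus $(\tilde Z_0,\tilde Z_1)$ has the law of $(Z_0,Z_1)$. Put $f(z)=E[\phi_0\mid Z_0=z]$ and
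$$\zeta_j(z,z')=E[\phi_j-f(Z_j)\mid Z_0=z,\ Z_1=z'],\qquad j=0,1.$$
Conditioning the assumed identity on $(Z_0,Z_1)$ and transferring it to $\tilde Z$ gives
$$g(\tilde X_{t-r+1}^t)-\mu=f(\tilde Z_t)-f(\tilde Z_{t-1})+\zeta_1(\tilde Z_{t-1},\tilde Z_t)-\zeta_0(\tilde Z_{t-1},\tilde Z_t).$$
The $\zeta_0$ term has mean zero given $\tilde Z_{t-1}$, so these terms are orthogonal by the Markov property. The $\zeta_1$ term has mean zero given $\tilde Z_t$, so these terms are orthogonal by the Markov property in reversed time. Each has second moment at most $E\operatorname{Var}(\phi_0\mid Z_0)$. Summing over $t$ proves the lemma. ∎

The process will need a clock that can be read from its letters. We use a quantitative form of Krieger's (1982) marker lemma, obtained by Linial's (1992) coloring method. Fix $\ell\ge1$. In a sequence $X\in\Sigma^{\mathbb Z}$, call the time $t$ *periodic* if $X_{t-3\ell+1}^t$ has a period at most $\ell$.

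**Lemma 2.4.** *(i) If $t<t'\le t+\ell$ are periodic, then all times in $[t,t']$ are periodic, with the same least period.*

*(ii) There are an integer $R\in[3\ell,C\ell^5]$ and a rule that decides from the word $X_{t-R+1}^t$ whether $t$ is a marker, with the following properties. In every sequence, markers are more than $\ell$ apart. If $t$ is not periodic, then $[t,t+R]$ contains a marker.*

**Proof:** (i) The theorem of Fine and Wilf (1965) says that a word with periods $j,j'$ and length at least $j+j'$ has period $\gcd(j,j')$. The two windows overlap in at least $2\ell$ letters. The greatest common divisor of their least periods is therefore a period of the overlap, and hence of both windows. So the least periods agree, and the union of the windows has this period. The same argument then applies to each intermediate time.

(ii) Choose a prime $p$ with $\max(d,3\ell^2)<p\le C\ell^2$. Regard $X_{t-3\ell+1}^t$ as the coefficients of a polynomial $f_t$ over $\mathbb F_p$. If $t$ is not periodic, then $f_t\ne f_{t-j}$ for $1\le j\le\ell$. Counting roots, there is a least $y\in\mathbb F_p$ with $f_t(y)\ne f_{t-j}(y)$ for all these $j$. Give $t$ the color $(y,f_t(y))$. Nonperiodic times within distance $\ell$ have different colors.

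Go through the $p^2$ colors in order. Select a time of the current color if no previously selected time lies within distance $\ell$. Selected times are more than $\ell$ apart, and every nonperiodic time is within $\ell$ of one. Whether $t$ is selected depends only on the letters within distance $R_0=(p^2+4)\ell$. Declare $t$ a marker if $t-R_0$ is selected, and take $R=2R_0+1$. ∎

For a vector $x=(x_i)$ of at least two positive weights and $0<\eta\le1$, put
$$\Phi(x)=\Big(\sum_{i<j}(x_ix_j)^\eta\Big)^{1/(2\eta)}.$$
This function is homogeneous of degree one, and $\Phi(x)\ge\sqrt{x_ix_j}$ for $i\ne j$.

**Lemma 2.5.** *One can assign a letter $a_i$ to each index so that the vectors $x^y=(x_iW_{a_i}(y))_i$ satisfy*
$$\sum_{y\in\Sigma}\Phi(x^y)^s\le\Lambda(s)e^{C\eta}\,\Phi(x)^s\qquad(0<s\le1).$$
*The letter of any one index may be prescribed.*

**Proof:** Draw a pair $\{i,j\}$ with probability proportional to $(x_ix_j)^\eta$. Let $\nu_i$ be half the probability that the pair contains $i$. Then $\nu$ is a probability vector with entries at most $1/2$. Split the indices into those before a median of $\nu$, the median itself, and those after it. Each group has mass at most $1/2$. If $d=2$, merge the two lightest groups, which leaves two groups with masses in $[1/3,2/3]$. Give the groups distinct letters, respecting the one prescription.

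Let $\bar\nu_y$ be the mass assigned to $y$. The number of members of the pair that receive $y$ lies in $[0,2]$ and has mean $2\bar\nu_y$. By Hoeffding's lemma,
$$\big(\Phi(x^y)/\Phi(x)\big)^{2\eta}\le\epsilon^{2\eta}(q/\epsilon)^{2\eta\bar\nu_y}e^{C\eta^2}.$$
It remains to bound $\epsilon^s\sum_y(q/\epsilon)^{s\bar\nu_y}$. By convexity, its maximum over the allowed masses is attained at $(1/3,2/3)$ if $d=2$, and at $(1/2,1/2,0,\dots,0)$ otherwise. The value there is $\Lambda(s)$. ∎

**The process with a counter.** Let $m$ be large, and put
$$b=\lceil\log m\rceil,\qquad\eta=1/b,\qquad\ell=b^{12}.$$
Use the markers of Lemma 2.4, so that $R\le Cb^{60}$. All ties and arbitrary choices below are resolved by fixed rules.

The counter $H_t$ takes values in
$$\mathbb H=\Big\{h\in\mathbb Z^{\Sigma^r}:\ \sum_ah(ua)=0\text{ for all }u\in\Sigma^{r-1}\Big\},$$
which carries the Euclidean norm. It is updated by
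$$H_t=H_{t-1}+\xi(X_{t-r+1}^t),\qquad \xi(ua)=d\,\mathbf 1_{ua}-\sum_{a'}\mathbf 1_{ua'},$$
where $\mathbf 1_w$ is the unit vector at $w$. The *corrective letter* for $h$ at time $t$ is the letter $a$ minimizing $h(X_{t-r+2}^t\,a)$. Let $\mathcal N=\{h\in\mathbb H:|h|\le m^2\}$ and $N=|\mathcal N|$. Then $\log N\le Cb$.

Let $\tau\le t$ be the last marker. Each $i\in\mathcal N$, viewed as a guess for $H_\tau$, carries a weight $x_i(t)$ and a letter $a_i(t)$, defined as follows.

1. At a marker all weights equal $1$. If $t+1$ is not a marker, then $x_i(t+1)=x_i(t)W_{a_i(t)}(X_{t+1})$.
2. If $t$ is periodic with least period $j$, all $a_i(t)$ equal one letter different from $X_{t+1-j}$. Call it the *breaking letter*.
3. Otherwise the $a_i(t)$ are given by Lemma 2.5. The index $i$ of largest weight is prescribed the corrective letter for $i+H_t-H_\tau$.

The weights and letters are functions of the word $X_{\tau-R+1}^t$ alone. The next letter $X_{t+1}$ is drawn from $W_a$, where
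$$a=\begin{cases}\text{the breaking letter},&\text{if }t\text{ is periodic},\\ a_{H_\tau}(t),&\text{if }t\text{ is not periodic and }H_\tau\in\mathcal N,\\ \text{the corrective letter for }H_t,&\text{otherwise.}\end{cases}\tag{6}$$
Thus $(X_{\tau-R+1}^t,H_t)$ is a Markov chain on a countable set. Write $(\mathcal F_t)$ for its filtration. By Lemma 2.4(i), a periodic time is followed by another periodic time with conditional probability $\epsilon$.

**Lemma 2.6.** *For large $m$, this chain has a stationary version with*
$$E\exp(|H_0|/b^{62})\le C\qquad\text{and}\qquad E|H_0|^2\le C.$$

**Proof:** Let $\chi_t$ indicate that the letter in (6) is not the corrective letter for $H_t$. Let $A_t$ be the event that $(t-b^3,t]$ contains a marker. We first show that
$$P(\chi_t=1,\ A_t^c\mid\mathcal F_{t-2R})\le e^{-cb^3}.\tag{7}$$
The conditional probability that $[t-R,t]$ contains a periodic time is at most $(R+1)\ell q^{2\ell}$. Suppose that it contains none, and that $\chi_t=1$ and $A_t^c$ hold. Then the last marker is $\tau=t-j$ with $b^3\le j\le R$. Moreover $i=H_\tau$ lies in $\mathcal N$, and $x_{i'}(t)\ge x_i(t)$ for some $i'\ne i$. Hence $x_i(t)\le\Phi(x(t))$.

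For fixed $j$, the weight $x_i(t)$ is the conditional probability of the observed word $X_{t-j+1}^t$ given $\mathcal F_{t-j}$. Sum over the words in question and apply Lemma 2.5 $j$ times with $s=1$. The result is at most
$$N^{1/\eta}(\lambda e^{C\eta})^j\le e^{Cb^2-cj}.$$
Summing over $j\ge b^3$ proves (7).

Next we compute the drift. With $u=X_{t-r+2}^t$,
$$|H_{t+1}|^2-|H_t|^2=2d\,H_t(uX_{t+1})+O(1).$$
When $\chi_t=0$, the conditional mean of $H_t(uX_{t+1})$ is $(q-\epsilon)\min_aH_t(ua)\le0$. Some $u^*\in\Sigma^{r-1}$ satisfies $\min_aH_t(u^*a)\le-c|H_t|$, and the next $r-1$ letters spell $u^*$ with probability at least $\epsilon^{r-1}$. Sum over $r$ steps, during which $H$ changes by $O(1)$, and use $|h'|-|h|\le(|h'|^2-|h|^2)/(2|h|)$. This gives
$$E\big[|H_{t+r}|-|H_t|\,\big|\,\mathcal F_t\big]\le-c+C\sum_{j=0}^{r-1}E[\chi_{t+j}\mid\mathcal F_t]\qquad\text{when }|H_t|\ge C.\tag{8}$$

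Put $B=rbR$. By (7) and the spacing of the markers,
$$\sum_{j=0}^{B-1}E[\chi_{t+j}\mid\mathcal F_t]\le2R+b^3(B/\ell+2)+Be^{-cb^3}=o(B).$$
So $|H_{t+B}|-|H_t|$ has conditional mean at most $-cB$ whenever $|H_t|\ge CB$. Its absolute value is always at most $CB$. A second-order expansion of the exponential now gives, for a small constant $\theta>0$,
$$E\big[e^{\theta|H_{t+B}|/B}\mid\mathcal F_t\big]\le(1-c)\,e^{\theta|H_t|/B}+C.$$

Start the chain at a marker with $H_0=0$. Then $\sup_tEe^{\theta|H_t|/B}\le C$. If $[t-j,t]$ contains no marker, all times in $[t-j,t-R]$ are periodic, which has probability at most $\epsilon^{j-R}$. The laws of the chain are therefore tight. Any limit point of their Cesàro averages is stationary. It satisfies the first bound by Fatou's lemma, since $B\le Cb^{61}$.

For the second bound, work with this stationary version. Take expectations in
$$|H_r|^3-|H_0|^3\le3|H_0|^2(|H_r|-|H_0|)+C(1+|H_0|).$$
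The left side has mean zero. By (8) and stationarity,
$$E|H_0|^2\le C+C\,E[|H_0|^2\chi_0].\tag{9}$$
The contribution of $A_0^c$ to the last expectation is $o(1)$, by (7), the exponential moment and the Cauchy–Schwarz inequality. On $A_0$, average the inequality $|H_0|^2\le2|H_j|^2+Cb^8$ over $0\le j<b^4$. The spacing of the markers gives $P(A_0)\le b^3/\ell$ and $\sum_{0\le j<b^4}\mathbf 1_{A_{-j}}\le b^3$. Therefore
$$E[|H_0|^2\mathbf 1_{A_0}]\le\frac2{b^4}E\Big[|H_0|^2\sum_{0\le j<b^4}\mathbf 1_{A_{-j}}\Big]+\frac{Cb^{11}}{\ell}\le\frac2bE|H_0|^2+\frac Cb.$$
Substituting this in (9) completes the proof. ∎

From now on the process is stationary. For a word $w$ of length $k$, define
$$\operatorname{err}(w)=\min_{h\in\mathbb H}P(X_1^k=w,\ H_k\ne h).$$

**Lemma 2.7.** *For $s\in\{s_*,1\}$, large $m$ and all $k\le m$,*
$$\sum_{|w|=k}\operatorname{err}(w)^s\le\Lambda(s)^ke^{Cm/b}.$$

**Proof:** Since $R=o(m/b)$, we may assume $k\ge R$. The word $w$ determines which times in $[R,k]$ are markers and which are periodic. Call this information its *pattern*. By Lemma 2.4 there are at most $m/\ell+1$ markers, and at most that many maximal runs of periodic times. The number of patterns is thus at most $(m+1)^{3(m/\ell+1)}\le e^{m/b}$. It suffices to treat the words with one fixed pattern, and all sums below are restricted to them.

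Let $\tau$ be the first marker in $[R,k]$, or $\tau=k$ if there is none. Write $w=w'w''$ with $|w'|=\tau$. All times in $[R,\tau-R-1]$ are periodic. So all but at most $2R+1$ letters of $w'$ are determined by the preceding letters and have conditional probability $\epsilon$. Since $\epsilon^s\le\Lambda(s)$,
$$\sum_{w'}P(X_1^\tau=w')^s\le d^{2R+1}\epsilon^{s(\tau-2R-1)}\le C^R\Lambda(s)^\tau.\tag{10}$$
This settles the patterns without a marker.

Otherwise, let $P_h(w'')$ be the probability of the continuation $w''$ after $w'$ when $H_\tau=h$. Given $w$, the values $H_\tau$ and $H_k$ determine each other. Guess $H_\tau$ by maximizing $P_h(w'')$ over $|h|\le m^2/2$. This gives
$$\operatorname{err}(w)\le P(|H_0|>m^2/2)+P(X_1^\tau=w')\sum_{\substack{h\ne h'\\|h|,|h'|\le m^2/2}}\sqrt{P_h(w'')P_{h'}(w'')}.\tag{11}$$
By Lemma 2.6 the first term is at most $e^{-m^{3/2}}$, so its total contribution is negligible.

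Fix $w'$, $h$ and $h'$. At each marker in $[\tau,k]$, the initial values $h,h'$ lead to distinct values of the counter. Both lie in $\mathcal N$, because the counter moves by at most $Cm$. Let $i,i'$ be these values at the last marker up to time $t$, and put
$$U_t=\big(P_h(w_{\tau+1}^t)P_{h'}(w_{\tau+1}^t)\big)^{s/2}\left(\frac{\Phi(x(t))}{\sqrt{x_i(t)x_{i'}(t)}}\right)^s.$$
The second factor is always at least $1$, and at a marker it is at most $N^{1/\eta}$. Between markers, the ratio $P_hP_{h'}/(x_ix_{i'})$ is constant.

Suppose that $t+1$ is not a marker. The sum of $U_{t+1}$ over the next letters allowed by the pattern is at most

- $\Lambda(s)e^{C\eta}U_t$ if $t$ is not periodic, by Lemma 2.5;
- $\epsilon^sU_t\le\Lambda(s)U_t$ if $t$ and $t+1$ are both periodic;
- $dU_t$ if $t$ ends a run of periodic times.

If $t+1$ is a marker, these bounds are multiplied by at most $N^{1/\eta}\le e^{Cb^2}$. Iterating, we obtain
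$$\sum_{w''}\big(P_h(w'')P_{h'}(w'')\big)^{s/2}\le\Lambda(s)^{k-\tau}\exp\big(Cm\eta+Cb^2(m/\ell+1)\big)\le\Lambda(s)^{k-\tau}e^{Cm/b}.$$
There are at most $N^2\le e^{Cb}$ pairs $(h,h')$. Raise (11) to the power $s$, use the subadditivity of $y\mapsto y^s$, and apply (10). ∎

We can now finish the proof of part (b). Let $|g|\le1$ and $\mu=d^{-r}\sum_wg(w)$. For $u\in\Sigma^{r-1}$, let $\psi(u)$ be the expected sum of $g-\mu$ over the next $r-1$ steps when $u$ is continued by independent uniform letters. The function
$$\tilde g(y_1^r)=g(y_1^r)-\mu+\psi(y_2^r)-\psi(y_1^{r-1})$$
satisfies $\sum_a\tilde g(ua)=0$ for every $u$. Hence $\langle\tilde g,\xi(w)\rangle=d\,\tilde g(w)$, and Lemma 2.3 applies with
$$\phi_t=d^{-1}\langle\tilde g,H_t\rangle-\psi(X_{t-r+2}^t).$$
Lemma 2.6 gives $E\phi_0^2\le C$. In the approximating chain, every $g$ has mean $\mu$, so words of length $r$ are uniformly distributed.

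Let $H_0'$ be a conditionally independent copy of $H_0$ given $Z_0$. Then $P(H_0\ne H_0')\le2\sum_z\operatorname{err}(z)$, where $z$ runs over the contexts of the tree $F$. Truncating at $m^2$ and using the exponential moment gives
$$E\operatorname{Var}(\phi_0\mid Z_0)\le C\,E|H_0-H_0'|^2\le Cm^4\sum_z\operatorname{err}(z)+e^{-m^{3/2}}.\tag{12}$$

For $\mathcal M_m$, take $F=\Sigma^{<m}$. The claim follows from (12), Lemma 2.3, and Lemma 2.7 with $s=1$ and $k=m$.

For $\mathcal V_L$, we grow a tree down to a threshold, as in Tunstall (1967), with $\operatorname{err}$ in place of probability. Let $m$ be the least integer with $q^m<L^{-1/s_*}$, so that $m\asymp\log L$. Let $C_3$ exceed the constant in Lemma 2.7 by one, and put
$$\vartheta=\big(e^{C_3m/b}/L\big)^{1/s_*},\qquad F=\Sigma^{<r}\cup\{w:\operatorname{err}(w)\ge\vartheta\}.$$
Stationarity gives $\operatorname{err}(aw)\le\operatorname{err}(w)$. For $|w|\ge r-1$ we also have $\operatorname{err}(wa)\le\operatorname{err}(w)$, because $wa$ determines the last increment of the counter. Thus $F$ is factor-closed.

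Since $\operatorname{err}(w)\le q^{|w|}$, all words of $F$ are shorter than $m$. Lemma 2.7 with $s=s_*$ then gives, for large $L$,
$$|F|\le d^r+mLe^{-m/b}\le L/d.$$
So the tree has at most $L$ contexts, and each has $\operatorname{err}(z)<\vartheta$. Therefore
$$\sum_z\operatorname{err}(z)\le L\vartheta\le L^{-\beta+C/\log\log L}.$$
Together with (12) and Lemma 2.3, this completes the proof of Theorem 2.1. ∎

## 3 Examples

The bounds are uniform in $n$, so they apply to triangular arrays.

**Corollary 3.1.** *Let $g$ be nontrivial and $\kappa>0$. Suppose that the $n$th chain is chosen from $\mathcal M_{m_n}$ with $m_n\sim\kappa\log n/\log(1/\lambda)$, or from $\mathcal V_{L_n}$ with $L_n=n^{\kappa/\beta+o(1)}$.*

*(i) If $\kappa<1$, the infimum of $\operatorname{Var}S_n$ is $n^{1-\kappa+o(1)}$.*

*(ii) If $\kappa>1$, the chains can be chosen so that $\operatorname{Var}S_n$ is bounded. If $g$ is integer valued, no centering and scaling of these sums converges in law to $\mathcal N(0,1)$.*

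**Proof:** The variance statements follow by substitution in Theorem 2.1. By Chebyshev's inequality, integer-valued variables with bounded variances have atoms of mass bounded away from zero. Centering and scaling preserve these masses, which rules out a continuous limit law. ∎

**Example 3.1.** Take $d=2$ and $\epsilon=1/9$. Then $\Lambda(s)=(4/9)^s+(2/9)^s$, so
$$\lambda=2/3,\qquad s_*\approx0.6185,\qquad\beta\approx0.617.$$
The least asymptotic variance of the number of ones is $(2/3)^{m+o(m)}$. Among full trees with $L=2^m$ contexts, the best exponent of $L$ is therefore $\log(3/2)/\log2\approx0.585$. Unbalanced trees of the same size do strictly better. This holds for all $d$ and $\epsilon$, because strict convexity of $\log\Lambda$ gives $\beta>\log(1/\lambda)/\log d$.

**Example 3.2.** Take $d=2$ and $\epsilon=1/28$, so that $\lambda=3/7$, and let $m_n=\lceil1.3\log n\rceil$. Since $1.3\log2<1$, we have $n/2^{m_n}\to\infty$. Every such array therefore satisfies the first three assumptions that Majumder, Martin and Lahiri (2026) place on the chain. In particular, the expected number of returns to a suitable state diverges. However, $1.3\log(7/3)>1$. By Corollary 3.1, there is such an array in which the number of ones has mean $n/2$ and bounded variance. So those three assumptions do not yield a central limit theorem, even with uniformly positive transition probabilities.

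## 4 Conclusion

Under a fixed lower bound on the transition probabilities, the asymptotic variance of a word count can decay exponentially in the order, but only polynomially in the number of contexts. Theorem 2.1 gives both exponents, and a single chain attains the relevant exponent for all nontrivial statistics of a given range.

The subexponential factors in the two bounds do not match, and the construction is useful only for very large $m$. It also places no limit on the number of distinct transition vectors. Whether a sparse Markov model with a bounded number of such vectors can attain the rate $\lambda^{m+o(m)}$ remains open.

## References

Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. *Stochastic Models* 3, 467–473.

Berlekamp, E. R. (1964). *Block Coding with Noiseless Feedback*. PhD thesis, MIT.

Bühlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. *Ann. Statist.* 27, 480–513.

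Collet, P., Duarte, D. and Galves, A. (2005). Bootstrap central limit theorem for chains of infinite order via Markov approximations. arXiv:math/0505232.

Dobrushin, R. L. (1956). Central limit theorem for nonstationary Markov chains I, II. *Theory Probab. Appl.* 1, 65–80, 329–383.

Dolgopyat, D. and Sarig, O. (2023). *Local Limit Theorems for Inhomogeneous Markov Chains*. Springer. arXiv:2109.05560.

D'yachkov, A. G. (1975). Upper bounds on the error probability for discrete memoryless channels with feedback. *Probl. Inf. Transm.* 11(4).

Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 109–114.

Krieger, W. (1982). On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems* 2, 195–202.

Lachièze-Rey, R. (2025). Hyperuniform random measures, transport and rigidity. arXiv:2510.18392.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM J. Comput.* 21, 193–201.

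Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

Majumder, T., Martin, D. E. K. and Lahiri, S. N. (2026). Large sample properties of higher order Markov models. arXiv:2608.20321.

Martín, Á., Seroussi, G. and Weinberger, M. J. (2004). Linear time universal coding and time reversal of tree sources via FSM closure. *IEEE Trans. Inform. Theory* 50, 1442–1468.

Nakiboğlu, B. and Zheng, L. (2009). Upper bounds to error probability with feedback. *Proc. IEEE Int. Symp. Inform. Theory*.

Peligrad, M. (2012). Central limit theorem for triangular arrays of non-homogeneous Markov chains. *Probab. Theory Related Fields* 154, 409–428.

Rissanen, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* 29, 656–664.

Sethuraman, S. and Varadhan, S. R. S. (2005). A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. *Electron. J. Probab.* 10, 1221–1235.

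Tunstall, B. P. (1967). *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology.

Zigangirov, K. Sh. (1970). Upper bounds for the error probability for channels with feedback. *Probl. Inf. Transm.* 6(2).
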